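# The Memory Complexity of One-Pass Multi-View Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view learning saves labels by requiring the classifiers of different views to agree. One-pass multi-view learning aims to keep this saving without storing the data. We determine, up to logarithmic factors, how much memory this takes for linear classifiers in $d$ dimensions under the standard $\lambda$-expansion assumption, for $e^{-cd}\le\lambda\le c/\log d$ with $c$ a small constant. With $\tilde O(d^2/\lambda)$ bits, one pass over unlabeled pairs and a single label give any desired accuracy. Below this threshold the saving disappears: every one-pass learner needs $\Omega(d)$ labels even to reach error $0.49$, just as if it had no unlabeled data. The lower bound is unconditional, allows superpolynomially long streams, and holds for nearly Gaussian data with a margin. The threshold is the size of the entire sample used by a batch learner, so at constant accuracy no one-pass method improves substantially on storing the training set.

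**Keywords:** Multi-view learning; one-pass; co-training; expansion; memory lower bounds.

## 1. Introduction

Data often reach us through several channels at once. Two cameras film one scene, two sensors measure one patient, and one story appears in two languages. Such pairs of views can arrive faster than they can be stored, while reliable labels remain scarce.

Multi-view learning exploits these pairs by insisting that the classifiers of the two views agree. In the batch setting this can reduce the number of labels from order $d$ to one (Balcan and Blum, 2010). Zhu et al. (2015) proposed to exploit agreement in a single scan, without storing the examples. They start from the constraint that the two predicted labels coincide, replace it by equality of the two real-valued scores, and obtain the OPMV algorithm, which keeps $O(d)$ numbers. Their guarantee is an $O(\sqrt T)$ regret bound, of the same order as for a single view. This leaves open whether the statistical benefit of agreement can survive one pass, and how much memory that would take.

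In this paper we answer the question under the expansion assumption of Balcan et al. (2005). Let $\lambda$ be the expansion, $T$ the length of the stream, and $\Lambda=3+\ln(Td/\lambda)$.

- **Sufficiency (Theorem 2).** For every expanding distribution with a margin, $\tilde O(d^2/\lambda)$ bits and one label give error $\epsilon$. The memory depends only polylogarithmically on $1/\epsilon$.
- **Necessity (Theorem 9).** Suppose that $\Lambda\le c\min\{d,1/\lambda\}$. With $cd^2/(\lambda\Lambda)$ bits and $cd$ labels, no one-pass learner reaches error $0.49$. We also prove a tradeoff for larger numbers of labels, and a version for fully labeled streams with label noise.

A batch learner reaches constant error from $\tilde O(d/\lambda)$ pairs, which occupy $\tilde O(d^2/\lambda)$ bits. The lower bound says that no online update, sketch or rule for selecting examples can manage with substantially less. In particular, no memory budget polynomial in $d$ suffices for all $\lambda$.

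The hard distribution is a Gaussian with one empty slab around the decision boundary. The missing mass is put back near the slab, so that the perturbation has only high frequencies. The sharp Hausdorff–Young inequality then shows that a new example is nearly uninformative about any spread-out set of candidate classifiers, except with probability $e^{-\Omega(d)}$. A potential argument turns this into a bound on what $M$ bits can retain.

## 2. Related Work

Co-training was introduced by Blum and Mitchell (1998), who analyzed conditionally independent views. Balcan et al. (2005) weakened independence to expansion, and Wang and Zhou (2010) gave a graph-based analysis. Linear separators can be learned in polynomial time from one label under independence (Balcan and Blum, 2010), and under weak dependence for centered data with a margin (Blum and Mansour, 2017). None of these analyses restricts memory, while Zhu et al. (2015) restrict memory but prove no saving in labels.

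Memory–sample lower bounds for long streams began with parity learning (Raz, 2016) and were generalized by Raz (2017) and Garg et al. (2018). Garg et al. (2021) showed that label noise increases the memory required. A recent preprint proves that a learner for noisy parity must essentially store its sample (arXiv:2612.49123), and another studies related tradeoffs for noisy labels (arXiv:2612.50783). Our Lemma 5 is a version of the progress argument of Raz (2017) and Garg et al. (2018). It uses the idea of Garg et al. (2021) that a likelihood ratio close to one permits a higher moment. These works concern supervised problems over finite domains.

For linear prediction, Dagan et al. (2019) proved quadratic memory bounds for worst-case datasets, and Sharan et al. (2019) showed that subquadratic memory slows high-precision regression. Brown et al. (2022) treated natural classification tasks. Dudeja and Hsu (2024) treated hidden non-Gaussian directions and canonical correlations with weak signals. The bounds in the last two works weaken polynomially as the stream grows, whereas ours weakens logarithmically.

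Hiding one direction inside a Gaussian is a standard source of hard instances (Diakonikolas et al., 2017), and Bruna et al. (2021) do so with a high-frequency pattern. Our algorithm borrows reweighting from Clarkson (1995), filtering from Freund (1995), and concentration on expanders from Alon and Milman (1985). We know of no earlier characterization of the memory needed to benefit from agreement between views.

## 3. Preliminaries

An example is $(\mathbf x^1,\mathbf x^2;y)\in\mathbb R^d\times\mathbb R^d\times\{\pm1\}$, drawn from an unknown distribution $\mathcal D$. We write $\mathbf x=(\mathbf x^1,\mathbf x^2)$, and $\Pr_y$ for probability conditioned on the label $y$. Norms of vectors are Euclidean, and $\mathrm{sign}(0)=1$. The *consistency constraints* of Zhu et al. (2015) are

$$\mathrm{sign}\langle \mathbf w^1,\mathbf x^1\rangle=\mathrm{sign}\langle \mathbf w^2,\mathbf x^2\rangle, \tag{1}$$

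and they do not involve the label. For $\lambda,\gamma\in(0,1]$, let $\mathcal P(d,\lambda,\gamma)$ be the set of distributions satisfying the following assumptions.

**Assumption 1** There are $\mathbf w_*^1,\mathbf w_*^2$ of norm at most $1$ such that, almost surely, $\|\mathbf x^v\|\le1$ and $y\langle\mathbf w_*^v,\mathbf x^v\rangle\ge\gamma$ for $v=1,2$.

**Assumption 2** The two labels are equally likely.

**Assumption 3** For each $y$ and all measurable $S^1,S^2\subseteq\mathbb R^d$, the events $\mathbf x^1\in S^1$ and $\mathbf x^2\in S^2$ satisfy

$$\Pr\nolimits_y[\text{exactly one}]\ge\lambda\min\{\Pr\nolimits_y[\text{both}],\Pr\nolimits_y[\text{neither}]\}.$$

Assumption 3 is the expansion condition of Balcan et al. (2005), imposed on both classes.

An *$(M,T,L)$-learner* receives $L$ labeled examples, which it may store free of charge, and a stream of $T$ unlabeled pairs. All examples are independent. Between pairs it keeps a state of $M$ bits. The next state is an arbitrary measurable function of the current state, the current pair, the time, the labeled sample and the learner's random coins. The final state, labeled sample and coins determine a classifier $h$, whose error is $\Pr[h(\mathbf x)\ne y]$. The classifier may be nonlinear and may use both views. Computation is unrestricted.

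Besides standard concentration inequalities and Sauer's lemma, we use two published results.

**Fact A** (Beckner, 1975). Let $\mathcal Ff(\boldsymbol\xi)=\int f(\mathbf w)e^{-2\pi i\langle\mathbf w,\boldsymbol\xi\rangle}d\mathbf w$ on $\mathbb R^d$. If $2\le Q<\infty$ and $1/r+1/Q=1$, then
$$\|\mathcal Ff\|_Q\le(r^{1/r}/Q^{1/Q})^{d/2}\|f\|_r.$$

**Fact B** (the Cheeger form of the inequality of Bakry and Ledoux, 1996). Let a probability measure $R$ have a log-concave density with respect to $N(\mathbf 0,I)$. For every bounded Lipschitz $g$ there is a number $m$ with $\mathbb E_R|g-m|\le2\,\mathbb E_R\|\nabla g\|$.

## 4. One-Pass Voting Framework

We first discretize. Let $\bar{\mathbf u}$ be obtained by rounding each coordinate of $\mathbf u$ toward zero to a multiple of $\gamma/(3\sqrt d)$. Let $\mathcal H$ be the finite class of maps $\mathbf u\mapsto\pm\mathrm{sign}\langle\bar{\mathbf w},\bar{\mathbf u}\rangle$ with $\|\mathbf w\|\le1$. Rounding changes an inner product in the unit ball by at most $2\gamma/3$, so $\mathcal H$ contains a perfect classifier for each view. A rounded vector takes $O(d\log(2d/\gamma))$ bits.

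Solving (1) once on a stored sample would use about $d/(\lambda\epsilon)$ pairs. To avoid the factor $1/\epsilon$, we solve it repeatedly on smaller buffers, favoring pairs on which earlier solutions disagreed. For $0<\epsilon\le1/20$, set

$$k=\Big\lceil\log_2\frac{24}{\lambda\epsilon}\Big\rceil,\quad \ell=\Big\lceil\frac2\lambda\ln\frac2\epsilon\Big\rceil,\quad J=8k\ell,\quad n=\lceil J\ln(400J|\mathcal H|^2)\rceil .$$

Note that $J\lambda\ge240$. Given solutions $(h_i^1,h_i^2)$ for $i\le j$, define

$$N_j(\mathbf x)=\#\{i\le j: h_i^1(\mathbf x^1)\ne h_i^2(\mathbf x^2)\},\qquad W_j(\mathbf x)=2^{\min\{N_j(\mathbf x),k\}}.$$

**Algorithm 1** One-Pass Consistency Voting

**Input**: A stream of $T=100(J+1)2^kn$ pairs, and one labeled example.
**Output**: Two classifiers $H^1$ and $H^2$.
**Initialize**: Store the rounded first views of $n$ pairs as a reference set.
**Process**:

1. For $j=1,\dots,J$:
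   - Empty the buffer. Read pairs, storing each one in rounded form with probability $2^{-k}W_{j-1}(\mathbf x)$, until the buffer holds $n$ pairs.
   - Find $h_j^1,h_j^2\in\mathcal H$ that agree on every buffered pair, with $h_j^1=+1$ on between 40% and 60% of the reference set.
   - If $h_j^1$ agrees with $h_1^1$ on less than half of the reference set, negate $h_j^1$ and $h_j^2$.
2. Let $H^v=\mathrm{sign}\sum_jh_j^v$. If $H^1$ misclassifies the labeled example, negate $H^1$ and $H^2$.

The algorithm fails if the stream ends early or a search has no solution. The searches are exhaustive, so they take little space but exponential time.

## 5. Theoretical Study

### 5.1. Sufficient Memory

Expansion forces two nearly equal functions of the views to have exponential tails.

**Lemma 1** *Fix $y$, and let $f^v=f^v(\mathbf x^v)$ be real-valued. Suppose that $\Pr_y[\max_vf^v\ge i_0]\le1/2$ and $\Pr_y[|f^1-f^2|>k]\le\zeta$. Under Assumption 3,*

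$$\Pr\nolimits_y[\max\nolimits_vf^v\ge i_0+(\ell+1)k]\le(1+\lambda)^{-\ell}+2\zeta/\lambda .$$

**Proof** Let $u_i=\Pr_y[\min_vf^v\ge i]$. For $i\ge i_0$, apply Assumption 3 to $S^v=\{f^v\ge i\}$. The event "neither" has probability at least $1/2\ge u_i$, so

$$\lambda u_i\le\Pr\nolimits_y[\min\nolimits_vf^v<i\le\max\nolimits_vf^v]\le u_{i-k}-u_i+\zeta .$$

Thus $u_i-\zeta/\lambda\le(u_{i-k}-\zeta/\lambda)/(1+\lambda)$. Iterating gives $u_{i_0+\ell k}\le(1+\lambda)^{-\ell}+\zeta/\lambda$. The probability in the lemma is at most $u_{i_0+\ell k}+\zeta$. ■

**Theorem 2** *Let $\Delta=\ln(d/(\gamma\lambda\epsilon))$. Algorithm 1 is an $(M,T,1)$-learner with*

$$M=O(d^2\Delta^4/\lambda),\qquad T=O\big(d\Delta^5/(\lambda^3\epsilon)\big).$$

*For every $\mathcal D\in\mathcal P(d,\lambda,\gamma)$, with probability at least $0.9$, both $H^1$ and $H^2$ have error at most $\epsilon$.*

**Proof** We have $J=O(\Delta^2/\lambda)$ and $n=O(Jd\Delta)$. The algorithm stores $O(n+J)$ rounded vectors and some counters, which gives $M$ and $T$. On an infinite stream it reads at most $(J+1)2^kn$ pairs in expectation. So the stream ends early with probability at most $0.01$.

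By Hoeffding's inequality, with probability at least $0.99$ the reference set estimates every $\Pr[h=1]$ and $\Pr[h=h']$, for $h,h'\in\mathcal H$, within $0.1$. In that case the perfect pair is feasible in every search.

The $j$-th buffer is an i.i.d. sample from $\mathcal D_j=W_{j-1}\mathcal D/\mathbb EW_{j-1}$. Except with probability $J|\mathcal H|^2e^{-n/J}\le0.01$, each selected pair has disagreement at most $1/J$ under its $\mathcal D_j$. Assume these events from now on. Then

$$\mathbb EW_j\le(1+1/J)\,\mathbb EW_{j-1},\qquad\text{so}\qquad \mathbb EW_j\le e\ \text{ for all } j\le J. \tag{2}$$

Since $W_{j-1}\ge1$, we have $\mathcal D\le e\mathcal D_j$. Hence $h_j^1$ and $h_j^2$ disagree with probability at most $6/J$ within each class. By Assumption 3 there is $c_{j,y}\in\{\pm1\}$ such that both equal $c_{j,y}$, except with $\Pr_y$-probability $12/(J\lambda)\le1/20$.

The balance test gives $\Pr[h_j^1=1]\in[0.3,0.7]$. So $c_{j,y}=s_jy$ for some sign $s_j$. If $s_j\ne s_1$, then $\Pr[h_j^1=h_1^1]\le0.1$, whereas the orientation step makes this probability at least $0.4$. Therefore $s_j=s_1$ for all $j$.

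Fix $y$ and let $f^v=\#\{j:h_j^v(\mathbf x^v)\ne s_1y\}$. The conditional mean of $\max_vf^v$ is at most $J/20$, so $\Pr_y[\max_vf^v\ge J/4]\le1/5$. Also $|f^1-f^2|\le N_J$, and (2) gives

$$\Pr\nolimits_y[N_J\ge k]\le2e\,2^{-k}\le\lambda\epsilon/4.$$

Since $(\ell+1)k\le J/4$ and $(1+\lambda)^{-\ell}\le\epsilon/2$, Lemma 1 yields $\Pr_y[\max_vf^v\ge J/2]\le\epsilon$.

Thus both votes equal $s_1y$ with probability at least $1-\epsilon$. The labeled example determines $s_1$ correctly except with probability $\epsilon\le0.05$. The failure probabilities sum to less than $0.1$. ■

For constant $\epsilon$, the first round alone is a batch learner. It uses $\tilde O(d/\lambda)$ pairs and has error at most $1/20$, up to a sign that one label determines.

### 5.2. Hard Distributions

Let $\Lambda=3+\ln(Td/\lambda)$, and let $\rho\in(0,1]$ be a scale to be chosen later. Set

$$\sigma=131\lambda,\qquad a=8\sigma\sqrt\Lambda,\qquad \omega=e^{12}\sqrt\Lambda/\rho,\qquad \alpha=2a\omega=C_0\lambda\Lambda/\rho,$$

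where $C_0$ is an absolute constant. In Lemmas 3, 4, 7 and 8 we assume

$$\alpha\le10^{-3},\qquad \Lambda\le d/2. \tag{3}$$

In particular, $d\ge6$ and $e^{-\Lambda}\le\lambda\le\sigma\le\alpha$.

Let $b(u)$ equal $1$ for $|u|\le a$ and $0$ for $|u|\ge2a$, and be linear in between. Multiplying a density by $1-b$ empties a slab. The next lemma cancels the low frequencies of this change.

**Lemma 3** *There is an even continuous function $r$ with $|r|\le\alpha$ such that $\kappa=(1-b)(1+r)-1$ has the form*

$$\kappa(u)=\int_{|\tau|\ge\omega}e^{i\tau u}\chi(\tau)\,d\tau,\qquad\int|\chi|\le6 .$$

**Proof** Let $\varphi(u)=\frac1{2\pi}\int b(a\tau/\omega)e^{i\tau u}d\tau$. This function is real and even, and $|\varphi|\le3\omega/(2\pi)\le\omega/2$. Since $\int b=3a$, the map $r\mapsto\varphi*(b(1+r))$ has Lipschitz constant at most $3\alpha/4$ in the supremum norm. It preserves the set of even continuous real functions bounded by $\alpha$, because $\frac34\alpha(1+\alpha)\le\alpha$. Let $r$ be its fixed point and put $g=b(1+r)$. Then $\kappa=r-g=\varphi*g-g$.

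For $F(u)=\int e^{i\tau u}\chi_F(\tau)d\tau$, write $\|F\|_W=\int|\chi_F|$. This norm is submultiplicative. A triangle function of height one has norm $1$, and $b$ is twice one such function minus another. So $\|b\|_W\le3$. Also $\|r\|_W\le\frac{3\omega}{2\pi}\int|g|\le\alpha$. Hence $\|g\|_W\le3+3\alpha\le6$.

Finally, $\chi_\kappa(\tau)=(b(a\tau/\omega)-1)\chi_g(\tau)$. The multiplier lies in $[-1,0]$ and vanishes for $|\tau|\le\omega$. ■

Let $P=N(\mathbf 0,I_d)$ and $\Theta=\{\mathbf w:1/2\le\|\mathbf w\|\le1\}$. For $\mathbf w\in\Theta$, define a probability measure $P_{\mathbf w}$ by

$$\frac{dP_{\mathbf w}}{dP}(\mathbf z)=1+K_{\mathbf w}(\mathbf z)=\frac{1+\kappa(\langle\mathbf w,\mathbf z\rangle)}{Z_{\mathbf w}},$$

where $Z_{\mathbf w}$ is the normalizer. Lemma 3 and the Gaussian characteristic function give $|Z_{\mathbf w}-1|\le6e^{-\omega^2/8}\le\alpha$. Therefore

$$-1\le K_{\mathbf w}\le3\alpha. \tag{4}$$

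The hard distribution $\mathcal D_{\mathbf w}$ consists of two noisy observations of one latent point:

1. Draw $\mathbf z\sim P_{\mathbf w}$ and set $y=\mathrm{sign}\langle\mathbf w,\mathbf z\rangle$.
2. Draw independent $\boldsymbol\xi^1,\boldsymbol\xi^2\sim N(\mathbf 0,\sigma^2I)$, each conditioned on $|\langle\mathbf w,\boldsymbol\xi^v\rangle|\le a/2$.
3. Set $\mathbf x^v=(\mathbf z+\boldsymbol\xi^v)/(5\sqrt d)$. If its norm exceeds $1$, replace it by $y\mathbf w/\|\mathbf w\|$.

Let $\mathcal D'_{\mathbf w}$ be the same distribution without the conditioning and the replacement. Let $\mathcal G_{\mathbf w}$ be $\mathcal D'_{\mathbf w}$ with $\mathbf z$ drawn from $P$.

**Lemma 4** *We have $\mathcal D_{\mathbf w}\in\mathcal P(d,\lambda,\lambda/\sqrt d)$. The total variation distance from $\mathcal D_{\mathbf w}$ is at most $8e^{-6\Lambda}$ for $\mathcal D'_{\mathbf w}$, and at most $4\alpha$ for $\mathcal G_{\mathbf w}$.*

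**Proof** An unconditioned noise vector violates its condition with probability at most $2e^{-8\Lambda}$. Under $\mathcal D'_{\mathbf w}$, the density of $\mathbf z+\boldsymbol\xi^v$ is at most twice that of $N(\mathbf 0,(1+\sigma^2)I)$. So its norm exceeds $5\sqrt d$ with probability at most $2e^{-3d}$. A union bound gives the first distance. By (4), $P_{\mathbf w}$ is within $3\alpha$ of $P$, which gives the second.

Almost surely $|\langle\mathbf w,\mathbf z\rangle|\ge a$. So Assumption 1 holds with $\mathbf w_*^v=\mathbf w$ and margin $a/(10\sqrt d)\ge\lambda/\sqrt d$. Assumption 2 holds because $\kappa$ is even.

For Assumption 3, take $y=+1$ by symmetry. Each view is then a fixed function of $\mathbf z+\boldsymbol\xi^v$, so it suffices to consider events $\mathbf z+\boldsymbol\xi^v\in S^v$. Let

$$f(\mathbf z)=\Pr[\mathbf z+\boldsymbol\xi^1\in S^1],\qquad\psi=\min\{f,1-f\},$$

and let $\mathbb E$ denote expectation over $\mathbf z$ given $y=+1$. The two events are independent given $\mathbf z$, so $\Pr_y[\text{exactly one}]\ge\mathbb E\psi$. Also $\Pr_y[\text{both}]\le\mathbb Ef$ and $\Pr_y[\text{neither}]\le1-\mathbb Ef$. It is therefore enough to prove

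$$\min\{\mathbb Ef,1-\mathbb Ef\}\le(131/\sigma)\,\mathbb E\psi. \tag{5}$$

Shifting a unimodal density on the line by $t$ moves it in total variation by at most $|t|$ times its maximum. Apply this to the noise along $\mathbf w$, and to the noise along the part of a shift orthogonal to $\mathbf w$. Both densities are at most $1/(2\sigma)$, so $f$ is $(1/\sigma)$-Lipschitz. Let $g$ be $2f-1/2$ clipped to $[0,1]$. Then $|g-f|\le\psi$ and, almost everywhere,

$$\|\nabla g\|\le(2/\sigma)\,\mathbf 1[\psi\ge1/4]\le8\psi/\sigma .$$

Let $R$ have density proportional to $\min\{1,(\langle\mathbf w,\mathbf z\rangle-a)_+/a\}$ with respect to $P$. This density is log-concave. Since $|r|\le\alpha$, the conditional law of $\mathbf z$ lies between $R/2$ and $2R$. By Fact B, there is $m$ with $\mathbb E|g-m|\le8\,\mathbb E\|\nabla g\|\le64\,\mathbb E\psi/\sigma$. Hence

$$\min\{\mathbb Ef,1-\mathbb Ef\}\le\mathbb E\psi+\mathbb E|f-\mathbb Ef|\le\mathbb E\psi+2\,\mathbb E|f-m|\le(3+128/\sigma)\,\mathbb E\psi,$$

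which proves (5). ■

### 5.3. Information Retained in One Pass

The following lemma holds for any family of probability measures $P_{\mathbf w}=(1+K_{\mathbf w})P$ with $K_{\mathbf w}\le1$. Draw $\mathbf w$ from a prior $\mu$, and then draw $\mathbf z_1,\dots,\mathbf z_T$ independently from $P_{\mathbf w}$. A deterministic algorithm has $M$-bit states $V_t=F_t(V_{t-1},\mathbf z_t)$, with $V_0$ fixed. Each final state $s$ is assigned a set $E_s$ of parameters.

**Lemma 5** *Let $p,A\ge1$ and $\beta>0$. Suppose that every measure $\nu\le(A/\beta)\mu$ of mass at most one satisfies*

$$\mathbb E_{\mathbf z\sim P}\Big(1+\int K_{\mathbf w}(\mathbf z)\,\nu(d\mathbf w)\Big)^p\le1+\frac1T. \tag{6}$$

*Then*

$$\Pr[\mathbf w\in E_{V_T}]\le A\max_s\mu(E_s)+2AT\big(\beta+e\,2^M(2/A)^p\big).$$

**Proof** Let $\mathbb E_0$ refer to a run on independent samples from $P$, and let $q_t(s)$ be the probability that $V_t=s$ in that run. States with $q_t(s)=0$ have probability zero under every $P_{\mathbf w}$ and can be ignored. Define $g_0=1$ and

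$$\tilde g_t(s,\mathbf w)=\mathbb E_0\big[g_{t-1}(V_{t-1},\mathbf w)(1+K_{\mathbf w}(\mathbf z_t))\,\big|\,V_t=s\big],\qquad g_t=\tilde g_t\,\mathbf 1[\tilde g_t\le A].$$

Thus $g_t\le A$ and $\tilde g_t\le2A$. Say that the actual run *stops* at the first $t$ with $\tilde g_t(V_t,\mathbf w)>A$. By induction, given $\mathbf w$, the probability of reaching $s$ at time $t$ without an earlier stop is $q_t(s)\tilde g_t(s,\mathbf w)$. So the probability that the run never stops and $\mathbf w\in E_{V_T}$ is

$$\sum_sq_T(s)\int_{E_s}g_T(s,\mathbf w)\,\mu(d\mathbf w)\le A\max_s\mu(E_s).$$

It remains to bound the probability of stopping. Fix any set $E$ with $\mu(E)\ge\beta$, and let $\mu_E$ be $\mu$ conditioned on $E$. Put

$$m_t(s)=1+\int g_t(s,\cdot)\,d\mu_E,\qquad\tilde m_t(s)=1+\int\tilde g_t(s,\cdot)\,d\mu_E .$$

The measure $\nu_s=g_{t-1}(s,\cdot)\mu_E/m_{t-1}(s)$ has mass at most one and is bounded by $(A/\beta)\mu$. Moreover,

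$$\tilde m_t(V_t)=\mathbb E_0\Big[m_{t-1}(V_{t-1})\Big(1+\int K_{\mathbf w}(\mathbf z_t)\,\nu_{V_{t-1}}(d\mathbf w)\Big)\,\Big|\,V_t\Big].$$

Under $\mathbb E_0$, the sample $\mathbf z_t$ is independent of $V_{t-1}$. Jensen's inequality and (6) therefore give

$$\mathbb E_0\tilde m_t(V_t)^p\le(1+1/T)\,\mathbb E_0m_{t-1}(V_{t-1})^p.$$

Since $m_0=2$ and $m_t\le\tilde m_t$, we conclude that

$$\sum_sq_t(s)\,\tilde m_t(s)^p\le e\,2^p\qquad(t\le T). \tag{7}$$

Now let $B_{t,s}=\{\mathbf w:\tilde g_t(s,\mathbf w)>A\}$, which is a deterministic set. If $\mu(B_{t,s})\ge\beta$, take $E=B_{t,s}$ in (7). Then $\tilde m_t(s)\ge A$, so $q_t(s)\le e(2/A)^p$. There are at most $2^M$ such states. Hence the probability of stopping at time $t$ is

$$\sum_sq_t(s)\int_{B_{t,s}}\tilde g_t(s,\cdot)\,d\mu\le2A\sum_sq_t(s)\mu(B_{t,s})\le2A\big(\beta+e\,2^M(2/A)^p\big).$$

Summing over $t$ finishes the proof. ■

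To verify (6) for a large $p$, we need a high moment of a characteristic function. Write $\hat f(\boldsymbol\xi)=\int f(\mathbf w)e^{i\langle\mathbf w,\boldsymbol\xi\rangle}d\mathbf w$.

**Lemma 6** *If $0\le f\le F$, $\int f\le1$, $Q\ge2$ and $\tau\ne0$, then*

$$\mathbb E_{\mathbf z\sim P}|\hat f(\tau\mathbf z)|^Q\le F\Big(\frac{2\pi e}{Q\tau^2}\Big)^{d/2}.$$

**Proof** For the conjugate exponent $r=Q/(Q-1)$, we have $r^{Q/r}=r^{Q-1}\le e$ and $\|f\|_r^Q=(\int f^r)^{Q-1}\le F$. Fact A and a change of variables give $\int|\hat f|^Q\le(2\pi)^d(e/Q)^{d/2}F$. The density of $\tau\mathbf z$ is at most $(2\pi\tau^2)^{-d/2}$. Multiply the two bounds. ■

The factor $Q^{-d/2}$ comes from the sharp constant in Fact A. It lets us use frequencies of order $\sqrt\Lambda$ instead of $\sqrt d$, and this is what makes the final bound nearly tight.

Call a prior on $\Theta$ *$\rho$-spread* if its Lebesgue density is at most $(\sqrt d/\rho)^d$. The unit ball contains a cube of side $2/\sqrt d$, and $\Theta$ has at least half the volume of the ball. So the uniform prior $\mu_0$ on $\Theta$ is $1$-spread.

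**Lemma 7** *For the family $P_{\mathbf w}$ of Section 5.2, let $\mu$ be $\rho$-spread and let $M\le d^2/(6\alpha)$. Then*

$$\Pr[\mathbf w\in E_{V_T}]\le15\,e^{3\alpha M/d}\max_s\mu(E_s)+e^{-2d}.$$

**Proof** We apply Lemma 5 with

$$p=d/(3\alpha),\qquad A=2e^{2+M/p},\qquad\beta=2e^{-4d}.$$

Since $M/p\le d/2$, we have $A\le2e^d$ and $A/\beta\le e^{5d}$.

Let $\nu$ be as in (6), and put $U(\mathbf z)=\int K_{\mathbf w}(\mathbf z)\nu(d\mathbf w)$. Let $f$ be the Lebesgue density of $\nu(d\mathbf w)/(2Z_{\mathbf w})$. Then $\int f\le1$ and $f\le e^{5d}(\sqrt d/\rho)^d$. We can write $U=U_0-\mathbb E_PU_0$, where

$$U_0(\mathbf z)=2\int\kappa(\langle\mathbf w,\mathbf z\rangle)f(\mathbf w)\,d\mathbf w=2\int_{|\tau|\ge\omega}\hat f(\tau\mathbf z)\chi(\tau)\,d\tau .$$

Take $Q=d/\Lambda\ge2$. For $|\tau|\ge\omega$, Lemma 6 gives

$$\mathbb E_P|\hat f(\tau\mathbf z)|^Q\le e^{5d}\Big(\frac{2\pi e\Lambda}{\omega^2\rho^2}\Big)^{d/2}\le e^{-5d}=e^{-5\Lambda Q}.$$

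By Minkowski's inequality, $\|U\|_{L^Q(P)}\le2\|U_0\|_{L^Q(P)}\le24e^{-5\Lambda}$. Markov's inequality then gives

$$P[U>24e^{-3\Lambda}]\le e^{-2\Lambda Q}=e^{-2d}.$$

By (4), we always have $0\le(1+U)^p\le e^{3\alpha p}=e^d$. Consequently,

$$\mathbb E_P(1+U)^p\le\exp(24pe^{-3\Lambda})+e^{-d}\le1+1/T,$$

where we used $pT\le e^\Lambda$ and $3\le\Lambda\le d/2$. This proves (6).

Finally, $e\,2^M(2/A)^p\le e^{1-2p}\le e^{-4d}$. So the additive term in Lemma 5 is at most $12Te^{-3d}\le e^{-2d}$. ■

For comparison, $M/d$ stored points have joint likelihood ratio at most $e^{3\alpha M/d}$, by (4). Lemma 7 says that an arbitrary $M$-bit summary of the whole stream obeys essentially the same bound.

### 5.4. Necessary Memory

A fixed classifier is accurate for few parameters. Let $E(h,\epsilon)$ be the set of $\mathbf w\in\Theta$ for which $h$ has error at most $\epsilon$ on $\mathcal D_{\mathbf w}$. We extend classifiers and learners arbitrarily to views outside the unit ball.

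**Lemma 8** *For every classifier $h$:*

1. *$\mu_0(E(h,0.49))\le2\cdot10^4\exp(-10^{-9}d)$.*
2. *If $\alpha\le\epsilon\le10^{-2}$, the volume of $E(h,\epsilon)$ is at most $(2/\epsilon)(140\epsilon/\sqrt d)^d$.*

**Proof** For $\mathbf w\in E(h,\epsilon)$, Lemma 4 shows that $h$ has error at most $\epsilon+4\alpha$ on $\mathcal G_{\mathbf w}$. In that model, the law of $(\mathbf z,\mathbf x)$ does not depend on $\mathbf w$.

For the first claim, let $E=E(h,0.49)$ and $\delta=0.01$, and assume $\mu_0(E)>0$. Draw $\mathbf w,\mathbf w'$ independently from $\mu_0$ conditioned on $E$, and let $\theta$ be the angle between them. The correlation of $h(\mathbf x)$ with $\mathrm{sign}\langle\mathbf w,\mathbf z\rangle$ is at least $\delta$. By the Cauchy–Schwarz inequality,

$$\delta^2\le\mathbb E_{\mathbf z}\big(\mathbb E_{\mathbf w}\mathrm{sign}\langle\mathbf w,\mathbf z\rangle\big)^2=\mathbb E(1-2\theta/\pi)\le\mathbb E(\cos\theta)_+\le\frac{\delta^2}2+\frac{e^{-d\delta^4/8}}{\mu_0(E)}.$$

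The last step uses the bound $e^{-dt^2/2}$ on the measure of the spherical cap $\{\cos\theta\ge t\}$. Rearranging gives the claim.

For the second claim, any two members of $E(h,\epsilon)$ label a Gaussian point differently with probability at most $2\epsilon+8\alpha\le10\epsilon$. So their angle is at most $10\pi\epsilon\le32\epsilon$. The set therefore lies within distance $32\epsilon$ of a unit segment, and is covered by at most $2/\epsilon$ balls of radius $33\epsilon$. Each ball has volume at most $(33\epsilon\sqrt{2\pi e/d})^d\le(140\epsilon/\sqrt d)^d$. ■

We can now prove the main result.

**Theorem 9** *There is an absolute constant $c>0$ with the following property. Let $\Lambda=3+\ln(Td/\lambda)$, and suppose that*

$$\Lambda\le c\min\{d,1/\lambda\},\qquad\gamma\le\lambda/\sqrt d.$$

*In each case below, for every $(M,T,L)$-learner there is $\mathcal D\in\mathcal P(d,\lambda,\gamma)$ on which the conclusion holds with probability at least $0.9$.*

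*(a) If $L\le cd$ and $M\le cd^2/(\lambda\Lambda)$, the error exceeds $0.49$.*

*(b) If $d\le L\le cd/\sqrt{\lambda\Lambda}$ and $M\le cd^3/(L\lambda\Lambda)$, the error exceeds $cd/L$.*

*(c) Let $L=0$, but let every pair in the stream carry a label that is independently correct with probability $1/2+\eta$. If $T\le cd/\eta^2$ and $M\le cd^2/(\lambda\Lambda)$, the error against the true labels exceeds $0.49$.*

**Proof** In cases (a) and (c), take $\rho=1/e$ and $\epsilon=0.49$. In case (b), take $\rho=e^{-5}d/L$ and $\epsilon=\rho/(140e^4)$. Recall that $\alpha=C_0\lambda\Lambda/\rho$. For small enough $c$, the hypotheses imply (3) as well as

$$M\le d^2/(6\alpha),\qquad\alpha\le\epsilon,\qquad\alpha L\le d,\qquad L\le e^\Lambda .$$

They also imply $d\ge3/c$, so $d$ is large when $c$ is small.

Draw $\mathbf w\sim\mu_0$, and call a run successful if its output $h$ satisfies $\mathbf w\in E(h,\epsilon)$. By Lemma 4 and averaging, it suffices to bound the probability of success by $0.1$.

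*Reduction to latent points.* Feed the learner examples from $\mathcal D'_{\mathbf w}$ instead of $\mathcal D_{\mathbf w}$, keeping the same definition of success. This changes the probability by at most $8(T+L)e^{-6\Lambda}\le0.01$. The noise vectors are now independent of $\mathbf w$ and of the latent points. Condition on them and on the learner's coins. The learner becomes a deterministic $M$-bit algorithm on a stream from $P_{\mathbf w}$.

*The labeled sample.* Condition also on the latent points $\mathbf z'_i$ and labels $y'_i$ of the labeled sample. The posterior of $\mathbf w$ is

$$\mu(d\mathbf w)=\frac1Y\prod_{i=1}^L\Big((1+K_{\mathbf w}(\mathbf z'_i))\,\mathbf 1[y'_i=\mathrm{sign}\langle\mathbf w,\mathbf z'_i\rangle]\Big)\,\mu_0(d\mathbf w).$$

Here $Y$ is the density of that sample with respect to $P^L$ times counting measure. Let $N$ be the largest number of ways in which homogeneous halfspaces can label $L$ points. For fixed points, at most $N$ label vectors have $Y>0$. Hence $\Pr[Y<1/(100N)]\le0.01$. Outside this event, (4) gives

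$$\mu\le100N(1+3\alpha)^L\mu_0. \tag{8}$$

*Case (a).* We have $N\le2^L$, so $\mu\le100\cdot4^L\mu_0\le e^d\mu_0$. Thus $\mu$ is $\rho$-spread. By Lemmas 7 and 8, the conditional probability of success is at most

$$15e^{3\alpha M/d}\cdot100\cdot4^L\cdot2\cdot10^4\exp(-10^{-9}d)+e^{-2d}. \tag{9}$$

Here $3\alpha M/d\le3eC_0cd$ and $L\le cd$. For small $c$, the bound (9) is therefore at most $\exp(-10^{-10}d)\le0.01$. The total probability of success is at most $0.03$.

*Case (b).* Sauer's lemma gives $N\le(eL/d)^d$. Since $\alpha L\le d$ and $100\le e^d$, inequality (8) gives $\mu\le(e^5L/d)^d\mu_0$. Thus $\mu$ is $\rho$-spread. By Lemma 8, every $h$ satisfies

$$\mu(E(h,\epsilon))\le(2/\epsilon)(140\epsilon/\rho)^d=(2/\epsilon)e^{-4d}.$$

Also $1/\epsilon\le1/\lambda\le e^{d/2}$ and $3\alpha M/d\le d/2$. Lemma 7 bounds the conditional probability of success by $30e^{-3d}+e^{-2d}\le0.01$. The total is again at most $0.03$, and $\epsilon\ge cd/L$ for small $c$.

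*Case (c).* Keep the examples from $\mathcal D'_{\mathbf w}$, and first replace the noisy labels $\tilde y_t$ by independent fair signs. These signs can be counted among the learner's coins. So (9), with $L=0$ and $\mu=\mu_0$, bounds the probability of success by $\exp(-10^{-10}d)$.

Relative to this experiment, the experiment with noisy labels has density $\prod_t(1+2\eta\tilde y_ty_t)$. Its second moment is $(1+4\eta^2)^T\le e^{4cd}$. By the Cauchy–Schwarz inequality, success with noisy labels has probability at most $\exp(2cd-10^{-10}d/2)$, which is below $0.01$ for small $c$. Returning to $\mathcal D_{\mathbf w}$ adds at most $0.01$. ■

## 6. Parameter Study

**Expansion.** Take $\gamma=\lambda/\sqrt d$, a constant target error, and a stream whose length is a sufficiently large polynomial in $d/\lambda$. Theorems 2 and 9 then both apply for $e^{-c'd}\le\lambda\le c'/\ln d$, where $c'>0$ is a small constant. Within polylogarithmic factors in $d/\lambda$ of $M=d^2/\lambda$, the number of labels needed falls from $\Omega(d)$ to one. At the upper end of this range of $\lambda$ the threshold is nearly quadratic in $d$, and at the lower end it is exponential.

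**Stream length.** More data compensate very little for less memory, since $T$ enters the bound only through $\Lambda$. For example, when $\lambda=1/d$, a learner with $d^2$ bits and $cd$ labels needs $e^{\Omega(d)}$ pairs.

**Labels.** A single view and $L$ labels already give error $O(d/L)$ (Hanneke, 2016). In the range of Theorem 9(b), the second view and the entire unlabeled stream thus improve the worst-case error by at most a constant factor.

Part (c) treats streams in which every example is labeled, as in Zhu et al. (2015). Algorithm 1 can determine its final sign by a majority over $O(1/\eta^2)$ noisy labels. It then reaches constant error from $\tilde O(d/\lambda^3)+O(1/\eta^2)$ examples, while a learner below the threshold needs $\Omega(d/\eta^2)$. For small $\eta$ within the range of the theorem, the ratio is of order $d$.

**Scores and signs.** The relaxed constraints $\langle\mathbf w^1,\mathbf x^1\rangle=\langle\mathbf w^2,\mathbf x^2\rangle$ used by OPMV are linear, so at most $2d$ stored pairs represent any number of them exactly. The constraints (1) admit no such summary of polynomial size that preserves their value for learning. Theorem 9 also applies to every method built on the relaxation. In particular, it covers OPMV with $o(d)$ bits per stored number.

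## 7. Conclusions

One-pass multi-view learning seeks the benefit of agreement without the cost of storing data. Under $\lambda$-expansion, we have shown that this benefit costs $\tilde\Theta(d^2/\lambda)$ bits, the size of a batch sample for constant accuracy. Above the threshold, one label suffices for any accuracy. Below it, every learner needs the same order of labels as it would with one view.

Three questions remain. The two bounds differ by logarithmic factors, and we have not optimized constants. Algorithm 1 takes exponential time. Finally, the lower bound requires $\lambda\le c/\Lambda$, so it does not cover constant expansion or conditionally independent views.
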